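# Outlier-Robust Phase Retrieval by Filtering Once

Claude

*Autonomous unpublished manuscript*

## Abstract

Outlier-robust phase retrieval asks for a unit vector $x\in\mathbb{R}^d$, given Gaussian measurements $y_i=\langle a_i,x\rangle^2$ after an adversary has overwritten a small constant fraction of the pairs $(a_i,y_i)$. A recent theorem states that nearly-linear time and a near-optimal number of samples suffice. We give a short proof of this theorem that uses no semidefinite programming and no robust estimator as a black box. We filter the sampling vectors once, guess the missing signs once, and solve the resulting linear system by trimmed gradient descent. The proof rests on a textbook covariance bound and a classical trace inequality. It also shows that $O(d)$ samples suffice for every precision.

## 1 Introduction

In real phase retrieval, one observes linear measurements of a vector without their signs and must reconstruct the vector up to a global sign. For Gaussian measurements, the standard method computes a rough spectral estimate and then improves it iteratively [19, 6]. A single badly corrupted sampling vector can ruin either stage. We consider the following model of corruption, as formulated in [2].

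**Definition 1.1 ($\epsilon$-Corruption).** *A list of $n$ samples is $\epsilon$-corrupted if it comes from an adversary who inspects $n$ clean samples and overwrites at most $\epsilon n$ of them with arbitrary values.*

**Problem 1.2 (Outlier-Robust Phase Retrieval).** *Fix an unknown unit vector $x\in\mathbb{R}^d$. Clean samples are independent pairs $(a_i,y_i)$ with $a_i\sim\mathcal N(0,I)$ and $y_i=\langle a_i,x\rangle^2$. From an $\epsilon$-corrupted list of $n$ samples and a precision $\Delta>0$, find $z$ with $\min\{\|z-x\|,\|z+x\|\}\le\Delta$.*

The main theorem of [2] solves this problem for all $\epsilon$ below a universal constant, using $n=\widetilde\Omega(d\log^2(1/\Delta))$ samples and $\widetilde O(nd)$ time, with probability at least $0.95$. Its proof calls two substantial algorithms: a solver for Ky Fan norm packing semidefinite programs [8] and a nearly-linear time robust mean estimator [15]. It also needs a long stability analysis of the fourth-order sums $\sum_i w_iy_ia_ia_i^\top$, and a local convergence analysis of a nonconvex objective. This leads to the question:

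> *Does the theorem have a short proof, even when the work done by these subroutines is counted?*

### 1.1 Our Results

We give such a proof, for a slightly stronger statement.

**Theorem 1.3 (Main).** *There are universal constants $\epsilon_0,C>0$ with the following property. For all $\epsilon\le\epsilon_0$, $n\ge Cd$ and $0<\Delta<1$, Problem 1.2 can be solved with probability at least $0.95$ in time*
$$O\big(nd+d^2\log^3 d+d^2\log(1/\Delta)\big).$$

The running time is $\widetilde O(nd)$ once $n=\Omega(d\log(1/\Delta))$, and for $\Delta\ge1$ one can output $z=0$. So Theorem 1.3 contains [2, Theorem 1.4]. Its sample size does not depend on $\Delta$, which answers the question raised in [2, Section 6]. We do not optimize the constants.

### 1.2 Our Approach and Techniques

**Step 1: Spectral Filtering.** The matrix $\mathbb E[y\,aa^\top]$ used in [2] depends on $x$, whereas $\mathbb E[aa^\top]=I$ is known. We therefore ignore the $y_i$ at first, and discard a few samples so that the empirical second moment of the $a_i$ is barely larger than $I$. The surviving clean samples already account for almost all of $I$. This leaves almost no room for the surviving outliers, in any direction.

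The filter tests the samples against one random vector per round, using thresholds fixed in advance. As a result, its analysis is a single induction on an expected trace.

**Step 2: Trimmed Gradient Descent.** After filtering, the ordinary power method on the samples with $y_i\ge1$ approximates $x$ well enough to predict the sign of $\langle a_i,x\rangle$ for most $i$. We fix these signs for good and count each wrong sign as one more outlier. What remains is a linear system with a few wrong equations. A gradient step that ignores the largest residuals halves the error, from any starting point and on the same samples.

### 1.3 Related and Prior Works

**Outlier-Robust Phase Retrieval.** The closest work is [2]. Buna and Rebeschini [5] and Das and Batra [9] study the same corruption model with additional heavy-tailed noise, which we do not treat. Das, Chatterjee and Batra [10] obtain nearly-linear time for a class of single-index models. All of these works combine a robust spectral initializer with robust gradient descent. The observation that outliers can only add positive semidefinite terms is central in [2] and in robust PCA [17, 14], and we use it too.

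**Phase Retrieval.** Spectral initializers that select samples by the size of $y_i$ appear in [23, 16]. Reading signs off a current estimate is the basis of alternating minimization [19]. Peng, Kümmerle and Vidal [20] view real phase retrieval as robust regression, with the measurements of one sign as the outliers.

**Robust Regression.** The plan of filtering the covariates once and then running an estimator meant for corrupted responses is due to Pensia, Jog and Loh [21]. The trimmed gradient iteration, and its analysis through spectral bounds on subsets of samples, go back to Bhatia, Jain and Kar [3].

**High-Dimensional Robust Statistics.** Filtering originates in [11], and nearly-linear time robust estimation in [7, 15]. Guarantees like that of our filter are known; see, for example, [17, Proposition 2]. Its ingredients are also borrowed. The potential $\operatorname{tr}M^p$ is used in [12, 13], and scoring with one random power iterate in [14]. Multiplicative steps of size $1/p$ appear in [17], and inequalities of Lieb–Thirring type are used for packing programs in [1]. Our addition is the fixed threshold schedule and the analysis it permits. That analysis needs no sketching, no regret bound, and no comparison between the numbers of clean and corrupted samples removed.

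## 2 Preliminaries and Background

**Notation.** We write $[m]=\{1,\dots,m\}$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\preceq$ the positive semidefinite (PSD) order. Running times count operations on real numbers.

Throughout, $\delta\le1/8$ is a small universal constant, chosen last, with $1/\delta$ an integer. We set
$$m=d/\delta^2 .$$
Constants hidden in $O(\cdot)$ do not depend on $\delta$, except in running times.

**Covariance Concentration.** This is the only concentration inequality we use.

**Lemma 2.1 ([22, Theorem 5.39 and Remark 5.40]).** *Let $X_1,\dots,X_k\in\mathbb{R}^d$ be i.i.d., with $\mathbb E\exp(\langle X_1,v\rangle^2/4)\le2$ for every unit vector $v$. For every $s\ge0$, with probability at least $1-2e^{-s}$,*
$$\Big\|\sum_{i=1}^k\big(X_iX_i^\top-\mathbb E X_iX_i^\top\big)\Big\|=O\big(\sqrt{k(d+s)}+d+s\big).$$

**A Trace Inequality.** We also use the Lieb–Thirring inequality.

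**Lemma 2.2 ([18]; see [4, Section IX.2]).** *For PSD matrices $X,Z$ and every integer $p\ge1$, we have $\operatorname{tr}\big[(X^{1/2}ZX^{1/2})^p\big]\le\operatorname{tr}(X^pZ^p)$.*

## 3 Outlier-Robust Phase Retrieval

This section states three lemmas and derives Theorem 1.3 from them. For samples $(a_i,y_i)_{i\in[m]}$ and a set $E\subseteq[m]$, define
$$\Sigma_E=\frac1m\sum_{i\in E}a_ia_i^\top,\qquad \Sigma=\Sigma_{[m]},\qquad Y=\frac1m\sum_{i:\,y_i\ge1}a_ia_i^\top .$$
For clean samples, splitting $a_i$ into its independent components along $x$ and orthogonal to $x$ gives $\mathbb EY=\alpha I+\beta xx^\top$. Here, with $\xi\sim\mathcal N(0,1)$,
$$\alpha=\Pr[|\xi|\ge1]\approx0.317,\qquad \beta=\mathbb E\big[(\xi^2-1)\mathbf 1_{|\xi|\ge1}\big]\approx0.484 .$$

The following definition lists everything that recovery will require.

**Definition 3.1 (Regular Samples).** *The samples $(a_i,y_i)_{i\in[m]}$ are $K$-regular if*

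- **(R1)** $\|\Sigma-I\|\le K\delta$;
- **(R2)** $\|\Sigma_E\|\le K\big(\delta+\sqrt{|E|/m}\big)$ *for every* $E\subseteq[m]$;
- **(R3)** $\|Y-\alpha I-\beta xx^\top\|\le K\delta$;
- **(R4)** *all but at most $K\delta^{1/3}m$ indices satisfy* $y_i=\langle a_i,x\rangle^2>\delta^{2/3}$.

**Lemma 3.2 (Clean Samples).** *There is a universal constant $K_0$, independent of $\delta$, such that $m$ clean samples are $K_0$-regular with probability at least $0.99$.*

**Lemma 3.3 (Spectral Filtering).** *Let $u_1,\dots,u_m\in\mathbb{R}^d$ and $\gamma>0$ be given. Suppose that an unknown set $G\subseteq[m]$ with $|G|\ge(1-\gamma)m$ satisfies $\sum_{i\in G}u_iu_i^\top\preceq I$. In time $O(md\log^3m)$, Algorithm 1 finds $S\subseteq[m]$ such that, with probability at least $0.98$,*
$$\sum_{i\in S}u_iu_i^\top\preceq(1+8\delta)I\qquad\text{and}\qquad|G\setminus S|\le800\,\gamma m/\delta^3 .$$

**Lemma 3.4 (Trimmed Gradient Descent).** *Fix $K$, and let $\delta$ be small enough in terms of $K$. Given $K$-regular samples and $0<\Delta<1$, Algorithm 2 runs in time $O(md\log(m/\Delta))$. With probability at least $0.99$, its output is within distance $\Delta$ of $x$ or $-x$.*

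Lemma 3.2 is a routine application of Lemma 2.1, given in Appendix A. Sections 4 and 5 prove the other two.

*Proof of Theorem 1.3.* Put $\gamma=\delta^5$, $\epsilon_0=\gamma/100$ and $C=1/\delta^2$. Keep a uniformly random subset of $m$ input samples, and index it by $[m]$. Let $G$ be the set of uncorrupted indices. By Markov's inequality, $|G|\ge(1-\gamma)m$ with probability at least $0.99$.

The subset is chosen independently of the data, so the originals of these $m$ samples are independent clean samples. By Lemma 3.2 they are $K_0$-regular with probability at least $0.99$. Assume both events, and mark the matrices of the originals with a star.

By (R1), Lemma 3.3 applies to $u_i=a_i/\sqrt{(1+K_0\delta)m}$. Assume that it succeeds, and replace every sample outside $S$ by $(0,0)$. The new samples satisfy $\Sigma\preceq(1+O(\delta))I$. They agree with the originals outside the set $F=[m]\setminus(G\cap S)$, which has size at most $801\delta^2m$. Hence $\|\Sigma_F^*\|=O(\delta)$ by (R2), and by (R1),
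$$0\preceq\Sigma_F=\Sigma-\Sigma^*+\Sigma_F^*\preceq O(\delta)\,I. \tag{1}$$

Passing from the originals to the new samples changes each of $\Sigma$, $\Sigma_E$ and $Y$ only in terms indexed by $F$. The deleted terms sum to a PSD matrix that is at most $\Sigma_F^*$, and the inserted terms to one that is at most $\Sigma_F$. So each of these matrices moves by $O(\delta)$ in norm. The number of exceptions in (R4) grows by at most $|F|$. The new samples are therefore $K$-regular for a universal $K$ that does not depend on $\delta$.

Now fix $\delta$ small enough for this $K$ and apply Lemma 3.4. The total failure probability is at most $0.01+0.01+0.02+0.01=0.05$. Since $m=O(d)$, the running time is as claimed. $\square$

## 4 Spectral Filtering

This section proves Lemma 3.3. The filter keeps weights $w_i\in[0,1]$, which define the matrix
$$M=\sum_{i=1}^m w_iu_iu_i^\top .$$
It also keeps a target $\lambda$ for the norm of $M$, and lowers this target on a fixed schedule.

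> **Algorithm 1: Spectral Filtering**
>
> **Input:** vectors $u_1,\dots,u_m$ and $\gamma>0$.
>
> 1. Let $p$ be the least odd integer with $p\ge\ln(100d)/\delta$. Set $\lambda\leftarrow m$. Set $w_i\leftarrow1$ if $\|u_i\|\le1$, and $w_i\leftarrow0$ otherwise.
> 2. While $1/\lambda\le1-2\delta$:
>    - Draw a fresh $g\sim\mathcal N(0,I)$ and compute $v=M^{(p-1)/2}g$.
>    - *Flag* each $i$ with $\langle u_i,v\rangle^2\ge\theta$, where $\theta=\delta d\lambda^p/(\gamma m)$.
>    - Multiply the weight of each flagged index by $1-1/p$.
>    - Multiply $\lambda$ by $1-\delta/(8p)$.
> 3. Return $S=\{i:w_i\ge1-\delta\}$.

The next lemma measures the effect of one weight update. It follows in a few lines from Lemma 2.2; see Appendix B.

**Lemma 4.1.** *If $0\preceq D\preceq M$ and $p\ge2$ is an integer, then*
$$\operatorname{tr}\big[(M-D/p)^p\big]\le\operatorname{tr}M^p-\tfrac12\operatorname{tr}(M^{p-1}D).$$

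*Proof of Lemma 3.3.* The number of rounds and the values of $\lambda$ and $\theta$ are deterministic. We show that, initially and after every round,
$$\mathbb E\operatorname{tr}M^p\le d\lambda^p. \tag{2}$$
By Jensen's inequality for a uniformly random eigenvalue of $M$, (2) implies
$$\mathbb E\operatorname{tr}M^{p-1}\le d\lambda^{p-1}. \tag{3}$$

*The induction.* Initially $M\preceq mI$, so (2) holds. Consider a round, and condition on the weights at its start. Then $\langle u_i,v\rangle$ is a centered Gaussian with variance $\tau_i=u_i^\top M^{p-1}u_i$. The definition of $M$ and the hypothesis on $G$ give
$$\sum_{i=1}^m w_i\tau_i=\operatorname{tr}M^p,\qquad\sum_{i\in G}\tau_i\le\operatorname{tr}M^{p-1}. \tag{4}$$

Let $\pi_i$ be the probability that $i$ is flagged. If $\tau_i\ge\theta$, then $\pi_i\ge\Pr[|\xi|\ge1]>1/4$. Thus $\pi_i\tau_i\ge(\tau_i-\theta)/4$ for every $i$.

The round replaces $M$ by $M'=M-D/p$, where $D=\sum_{i\text{ flagged}}w_iu_iu_i^\top$. At most $\gamma m$ indices lie outside $G$, so (4) yields
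$$\mathbb E_g\operatorname{tr}(M^{p-1}D)=\sum_{i=1}^m w_i\pi_i\tau_i\ge\frac14\sum_{i\notin G}w_i(\tau_i-\theta)\ge\frac14\big(\operatorname{tr}M^p-\operatorname{tr}M^{p-1}-\delta d\lambda^p\big).$$
Apply Lemma 4.1 and remove the conditioning. Using (2), (3) and $1/\lambda\le1-2\delta$, we get
$$\mathbb E\operatorname{tr}(M')^p\le\frac78\,\mathbb E\operatorname{tr}M^p+\frac18\big(\mathbb E\operatorname{tr}M^{p-1}+\delta d\lambda^p\big)\le\Big(1-\frac\delta8\Big)d\lambda^p .$$
Since $1-\delta/8\le(1-\delta/(8p))^p$, this proves (2) after the round.

*The norm bound.* At termination, (2) and Markov's inequality give $\|M\|\le(100d)^{1/p}\lambda\le e^\delta/(1-2\delta)$ with probability at least $0.99$. In that case
$$\sum_{i\in S}u_iu_i^\top\preceq\frac{M}{1-\delta}\preceq\frac{I}{1-4\delta}\preceq(1+8\delta)I .$$

*The loss in $G$.* Every $i\in G$ has $\|u_i\|\le1$, and so starts with weight $1$. Markov's inequality gives $\pi_i\le\tau_i/\theta$. By (4) and (3), the expected weight that $G$ loses in one round is at most
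$$\frac1p\,\mathbb E\sum_{i\in G}\frac{\tau_i}{\theta}\le\frac{d\lambda^{p-1}}{p\,\theta}=\frac{\gamma m}{\delta p}\cdot\frac1\lambda .$$
Read backwards from the last round, the values $1/\lambda$ start below $1$ and decrease geometrically with ratio $1-\delta/(8p)$. They therefore sum to at most $8p/\delta$, and $G$ loses total weight at most $8\gamma m/\delta^2$ in expectation. Each index in $G\setminus S$ has lost more than $\delta$. Hence $|G\setminus S|\le800\gamma m/\delta^3$ with probability at least $0.99$.

*Running time.* There are $O(p\log m)$ rounds, each with fewer than $p$ multiplications of a vector by $M$. We compute $Mh=\sum_iw_i\langle u_i,h\rangle u_i$ in time $O(md)$, without forming $M$. As $p=O(\log m)$, the total is $O(md\log^3m)$. $\square$

## 5 Trimmed Gradient Descent

This section proves Lemma 3.4, and hidden constants here may depend on $K$. Let $A$ be the $m\times d$ matrix with rows $a_i^\top/\sqrt m$, so that $A^\top A=\Sigma$. Let $\operatorname{Trim}_k$ be the map that sets to zero the $k$ entries of a vector with the largest absolute values, breaking ties arbitrarily.

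> **Algorithm 2: Trimmed Gradient Descent**
>
> **Input:** regular samples $(a_i,y_i)_{i\in[m]}$ and a precision $\Delta$.
>
> 1. Draw $g\sim\mathcal N(0,I)$. Set $u\leftarrow Y^qg/\|Y^qg\|$, where $q=\lceil\log_2(3000\sqrt d/\delta)\rceil$.
> 2. Set $b_i\leftarrow\operatorname{sign}(\langle a_i,u\rangle)\sqrt{|y_i|/m}$ for all $i$. Set $k\leftarrow\lfloor\delta^{1/4}m\rfloor$ and $z\leftarrow0$.
> 3. Repeat $\lceil\log_2(1/\Delta)\rceil$ times: $\;z\leftarrow z+A^\top\operatorname{Trim}_k(b-Az)$.
> 4. Return $z$.

The first two lines make the problem linear.

**Lemma 5.1.** *With probability at least $0.99$, the vector $b$ differs from one of $Ax$ and $-Ax$ in at most $k$ coordinates.*

*Proof.* By (R3), the top eigenvalue of $Y$ is at least $\alpha+\beta-K\delta$, and the others lie in $[0,\alpha+K\delta]$. Since $\beta>\alpha$ and $\delta$ is small, they are at most half of the top one. Again by (R3), a top unit eigenvector $v$ satisfies
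$$\alpha+\beta\langle v,x\rangle^2\ge v^\top Yv-K\delta\ge\alpha+\beta-2K\delta .$$
So $v$ is within distance $O(\sqrt\delta)$ of $x$ or $-x$.

With probability at least $0.99$, we have both $|\langle g,v\rangle|\ge1/200$ and $\|g\|^2\le200d$. The tangent of the angle between $u$ and the line spanned by $v$ is then at most $2^{-q}\|g\|/|\langle g,v\rangle|\le\delta$. Replacing $x$ by $-x$ if necessary, we obtain $\|u-x\|^2=O(\delta)$.

By (R1), $\sum_i\langle a_i,u-x\rangle^2=O(\delta m)$, so only $O(\delta^{1/3}m)$ terms of this sum exceed $\delta^{2/3}$. Together with (R4), this shows that all but $O(\delta^{1/3}m)$ indices satisfy
$$y_i=\langle a_i,x\rangle^2>\langle a_i,u-x\rangle^2 .$$
For such an index, $\langle a_i,u\rangle$ has the same sign as $\langle a_i,x\rangle$, and so $b_i=(Ax)_i$. For small $\delta$, there are at most $k$ exceptions. $\square$

The third line solves the linear problem. The next lemma is deterministic and holds for every $z$, which is why no fresh samples are needed.

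**Lemma 5.2.** *Suppose that $b$ and $Ax$ differ in at most $k$ coordinates. For every $z\in\mathbb{R}^d$, the point $z'=z+A^\top\operatorname{Trim}_k(b-Az)$ satisfies $\|x-z'\|\le\frac12\|x-z\|$.*

*Proof.* Let $h=x-z$ and $r=\operatorname{Trim}_k(b-Az)$. The vector $b-Az$ equals $Ah$ outside a set of at most $k$ coordinates. Zeroing that set would leave norm at most $\|Ah\|$, and zeroing the $k$ largest entries leaves no more. Thus $\|r\|\le\|Ah\|$.

Moreover, $Ah-r$ is supported on a set $E$ of size at most $2k$. On vectors supported on $E$, the map $A^\top$ has norm $\|\Sigma_E\|^{1/2}$, which is $O(\delta^{1/16})$ by (R2). Now write
$$x-z'=(I-A^\top A)h+A^\top(Ah-r).$$
By (R1), for small $\delta$,
$$\|x-z'\|\le K\delta\|h\|+O(\delta^{1/16})\cdot2\|Ah\|\le\tfrac12\|h\|. \qquad\square$$

*Proof of Lemma 3.4.* Assume the event of Lemma 5.1, and choose the sign of $x$ accordingly. The error $\|x-z\|$ starts at $1$, and by Lemma 5.2 each iteration at least halves it. The final error is therefore at most $\Delta$. Each product with $Y$, $A$ or $A^\top$ costs $O(md)$, and trimming costs $O(m)$ by linear-time selection. The algorithm performs $O(\log(m/\Delta))$ such operations. $\square$

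## 6 Conclusions and Future Directions

One run of a filter on the sampling vectors is enough for outlier-robust phase retrieval. By (1), the filtered samples inherit the spectral properties of clean ones, and the power method and a linear iteration do the rest.

Our argument uses the fact that the covariance of the sampling vectors is known. It also uses the fact that a real phase is a sign, which can be guessed exactly. It would be interesting to find equally short proofs for an unknown covariance and for complex signals.

## A Omitted Proof in Section 3

*Proof of Lemma 3.2.* We show that each of the four properties fails with probability at most $0.001$. Since $\mathbb Ee^{\xi^2/4}=\sqrt2$, Lemma 2.1 applies both to the vectors $a_i$ and to the vectors $a_i\mathbf 1_{y_i\ge1}$. Taking $k=m$ and $s=8$ gives (R1) and (R3), because $\sqrt{d/m}=\delta$.

For (R2), apply Lemma 2.1 to each set $E$ of size $k\ge1$, with $s=k\ln(em/k)+8k$. There are at most $(em/k)^k$ sets of size $k$, so the total failure probability is at most $\sum_{k\ge1}2e^{-8k}<0.001$. Outside this event, every such $E$ satisfies
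$$\|\Sigma_E\|=O\Big(\frac dm+\frac km\ln\frac{em}k\Big)=O\Big(\delta+\sqrt{k/m}\Big).$$

For (R4), note that $\Pr[|\xi|\le\delta^{1/3}]\le\delta^{1/3}$. By Markov's inequality, there are at most $1000\,\delta^{1/3}m$ exceptions with probability at least $0.999$. $\square$

## B Omitted Proof in Section 4

*Proof of Lemma 4.1.* The matrix $D$ vanishes on the kernel of $M$, so we may restrict to the range of $M$ and assume that $M$ is invertible. Let $Q=M^{-1/2}DM^{-1/2}$. Then $0\preceq Q\preceq I$ and $M-D/p=M^{1/2}(I-Q/p)M^{1/2}$.

For $t\in[0,1]$ we have $(1-t/p)^p\le e^{-t}\le1-t/2$, and so $(I-Q/p)^p\preceq I-Q/2$. By Lemma 2.2,
$$\operatorname{tr}\big[(M-D/p)^p\big]\le\operatorname{tr}\big[M^p(I-Q/p)^p\big]\le\operatorname{tr}\big[M^p(I-Q/2)\big]=\operatorname{tr}M^p-\tfrac12\operatorname{tr}(M^{p-1}D). \qquad\square$$
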